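# Sharper Memory Bounds for Mining Distance-based Outliers from Randomly Ordered Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a set of $n$ objects, an *outlier* is an object with fewer than $k$ objects within distance $r$. Tao, Xiao, and Zhou bounded the memory with which three scans of a randomly ordered file reveal all outliers. Their bound is linear in $n$ whenever a fixed fraction of the objects are outliers.

Under the same random order, we show that **two** scans return exactly the outlier set with probability at least $1-1/n$. For every dataset and 99% of the thresholds $k\in[K,2K)$, the expected memory is $O(n\sqrt{(\log n)/K})$. This is $O(\sqrt{n\log n})$ when $K=\Theta(n)$. For such $K$ and Euclidean data of fixed dimension $D\ge2$, a third scan lowers it to $O(n^{(D-1)/(2D-1)}\log n)$. Another three-scan variant never exceeds the earlier bound, for any dataset and any $k$, even if no error is allowed.

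We also prove lower bounds for algorithms that only evaluate distances between objects in memory. For $k\le n/9$, our general two-scan bound is optimal in the worst case within a factor $O(\log(n/k))$. If also $k=\Theta(n)$, error-free algorithms with $O(1)$ scans need linear memory.

**Keywords:** Outlier, Metric Data, Random Order, Lower Bound

## 1. INTRODUCTION

Many applications examine a database in order to find the few records that resemble almost nothing else in it. Knorr and Ng [8] made this goal precise by counting the records near each one. Their definition needs no statistical model, so it applies to strings and images as readily as to points.

Consider an archive of network connections, of which one in a thousand is abnormal. The archive is on disk, and only a few scans are affordable. The established exact methods collect all suspicious connections in memory and then verify them together. When the archive grows a hundredfold, so does their memory. We show that this growth can be avoided. Nearly every object, including nearly every outlier, can usually be classified reliably after a short stay in memory.

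### 1.1 Problem Formulation

Let $R$ contain $n\ge3$ objects, where $n$ is known. We are given a metric $d$, a radius $r>0$, and an integer $k\in[2,n]$.

DEFINITION 1. *The **neighbors** of $o$ form the set $N(o)=\{o'\in R:d(o,o')\le r\}$, which includes $o$. Let $x(o)=|N(o)|$. The object $o$ is an **outlier** if $x(o)<k$.*

As in [16], $R$ is stored in a uniformly random order, independent of $d$, $r$, and $k$. A *scan* reads the file from front to back, one object per *step*, and a disk page holds $b$ objects. An algorithm learns about objects only by evaluating the distance between two that are in memory together.

*Memory* means the peak number of stored objects. Our algorithms also use $O(1)$ words per stored object and $O(1)$ buffer pages. Outliers are reported as they are found. An algorithm *errs* if its output differs in any way from the outlier set.

### 1.2 Contributions and Paper Organization

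Let $y(o)$ be the number of objects within distance $r/2$ of $o$. Call $o$ *dense* if $y(o)\ge k$, and let $n_{dense}$ count the dense objects. The main theorem of Tao, Xiao, and Zhou [16, Corollary 1] says that three scans with $s$ sampled centroids need expected memory at most

$$F_s(k)=s+\sum_{o\in R}\Big(1-\frac{y(o)}n\Big)^s+(k-1)\,s\Big(1-\frac{n_{dense}}n\Big).\tag{1}$$

(We take $0^0=1$.) Our bounds use a parameter $\lambda\in[\ln n,\infty]$. The permitted error probability is $e^{-\lambda}$, so $\lambda=\infty$ means no error.

DEFINITION 2. *The **gap** $g(o)$ is $x(o)-k+1$ for a non-outlier and $k-x(o)$ for an outlier. The **weight** of $o$ and the **total weight** are*

$$w(o)=\min\Big\{1,\ \frac{k+\ln n}{x(o)},\ \frac{\lambda\,(x(o)+k)}{g(o)^2}\Big\},\qquad W=\sum_{o\in R}w(o).$$

Since $1\le g(o)\le\max\{x(o),k\}\le n$, every weight is at least $(\ln n)/n$. Our algorithm, CARE (*cyclic admission and release*), and our lower bounds give the following.

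1. **Two scans** need expected memory $O(W)$ (Theorem 1). With error $1/n$ and $K=\Theta(n)$, this is $O(\sqrt{n\log n})$ for every dataset and 99% of the thresholds in $[K,2K)$. Thresholds proportional to $n$ are the ones used in [16].
2. **Three scans** need expected memory at most $F_s(k)$, for every $k$ and $\lambda$. Moreover, an unpruned object costs only $O(w(o))$ instead of one unit (Theorem 2).
3. **Any memory size** $M\ge b$ allows $O(\frac nb(1+W/M))$ expected I/Os (Theorem 3).
4. **Euclidean data** of fixed dimension allow a smaller exponent in three scans. Under the conditions of item 1, memory $O(n^{1/3}\log n)$ suffices in the plane (Theorem 4).
5. **Lower bounds.** For $k\le n/9$, items 1 and 3 are optimal in the worst case within $O(\log(n/k))$ (Theorem 5). Neither item 1 nor item 2 can hold in general with one scan fewer (Theorem 6).

Section 2 examines Formula 1. Section 3 develops the probabilistic facts behind CARE, and Section 4 presents the algorithm. Section 5 discusses earlier work, Section 6 proves the lower bounds, and Section 7 concludes.

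## 2. PITFALLS OF COLLECTING ALL SUSPECTS

By the triangle inequality, an object within $r/2$ of a dense centroid is not an outlier [16, Lemma 1]. The three-scan method of [16] prunes objects by this rule and holds all survivors in memory at once. To see what this costs, let $a(o)$ be the number of dense objects within $r/2$ of $o$.

LEMMA 1. *For all integers $s\ge0$ and $k\ge1$, each of the following is at most $F_s(k)$:*

*(a) $s+\sum_o(1-a(o)/n)^s$;*

*(b) the number of objects with $x(o)<k$;*

*(c) $\sum_o1/x(o)$.*

PROOF. The map $u\mapsto u^s$ is $s$-Lipschitz on $[0,1]$, so
$$(1-a(o)/n)^s\le(1-y(o)/n)^s+s\,(y(o)-a(o))/n.$$
By symmetry of $d$, the sum $\sum_o(y(o)-a(o))$ equals the sum of $y(c)$ over non-dense $c$. This is at most $(k-1)(n-n_{dense})$, which proves (a). Part (b) follows because $x(o)<k$ implies $a(o)=0$.

For (c), draw $s$ centroids with replacement. The objects within $r/2$ of one centroid are mutual neighbors, so together they contribute at most 1 to the sum. Every uncovered object contributes at most 1. Taking expectations gives the first two terms of (1). □

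Thus Formula 1 pays a full unit for every outlier, however isolated it is. It also ignores neighbors beyond $r/2$. If all pairwise distances equal $r$, there are no outliers, yet (a) gives $F_s(k)\ge n$. On that dataset $W\le k+\ln n$, even for $\lambda=\infty$.

## 3. RATIONALE OF EARLY RELEASE

We show that an object needs to stay in memory for only an $O(w(o))$ fraction of a scan. The random order spreads these stays evenly, so the peak memory is $O(W)$.

### 3.1 Basic Probabilistic Facts

A *window* of length $t\in[1,n]$ consists of $t$ consecutive file positions, wrapping around at the end. We identify it with the objects stored there. Let $\varepsilon_t=\sqrt{6\lambda n/t}$. The order is *$\lambda$-regular* if

$$\Big|\sqrt{|A\cap I|\,n/t}-\sqrt{|A|}\Big|\le\varepsilon_t\tag{2}$$

for every $t$, every window $I$ of length $t$, and every set $A$ of the form $N(o)$ or $N(o)\setminus N(o')$. We say *regular* for $(\ln n)$-regular. A regular order is $\lambda$-regular for all $\lambda\ge\ln n$.

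LEMMA 2. *The order is $\lambda$-regular with probability at least $1-e^{-\lambda}$.*

PROOF. Assume $\lambda<\infty$, and fix $I$ and a nonempty $A$. The variable $X=|A\cap I|$ is hypergeometric with mean $\mu=|A|t/n$. Its moment generating function is at most that of the corresponding binomial variable [7, Theorem 4].

Hence Chernoff's bound $\exp(-(u\ln(u/\mu)-u+\mu))$ applies to $\Pr[X\ge u]$ for $u\ge\mu$, and to $\Pr[X\le u]$ for $0\le u\le\mu$. From $\ln\sqrt{\mu/u}\le\sqrt{\mu/u}-1$ we get
$$u\ln(u/\mu)-u+\mu\ge(\sqrt u-\sqrt\mu)^2.$$
So (2) fails with probability at most $2e^{-6\lambda}$. There are at most $n^2$ sets and $n^2$ windows, and $2n^4e^{-6\lambda}\le e^{-\lambda}$. □

The *basic test* compares $o$ with consecutive objects, starting at any position. After $t$ steps, let $X$ be the number of neighbors seen, and let $\hat x=Xn/t$. The test stops as soon as one of the following rules applies, checked in order.

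1. If $X\ge k$, answer "non-outlier". Otherwise, if $t=n$, answer "outlier".
2. If $\sqrt{\hat x}-\varepsilon_t>\sqrt{k-1}$, answer "non-outlier". Otherwise, if $\sqrt{\hat x}+\varepsilon_t<\sqrt k$, answer "outlier".

LEMMA 3. *In a $\lambda$-regular order, the basic test is correct for every object and every starting position. In a regular order, it takes at most $49\,n\,w(o)$ steps.*

PROOF. Rule 1 is always correct, and Rule 2 is correct by (2).

Now let the order be regular, and write $x=x(o)$ and $g=g(o)$. Then $\sqrt X\ge\sqrt{xt/n}-\sqrt{6\ln n}$. Since $(\sqrt k+\sqrt{6\ln n})^2\le7(k+\ln n)$, Rule 1 applies once $t\ge7n(k+\ln n)/x$.

Let $\gamma=\sqrt x-\sqrt{k-1}$ for a non-outlier, and $\gamma=\sqrt k-\sqrt x$ for an outlier. In both cases $\gamma^2\ge g^2/(2(x+k))$. By (2), Rule 2 applies once $2\varepsilon_t<\gamma$, and this holds when $t>48\lambda n(x+k)/g^2$.

The test also stops by step $n$. It therefore takes at most $48nw(o)+1\le49nw(o)$ steps. □

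LEMMA 4. *Condition on the contents of the first $s\le n/2$ positions. Fix a set $U$ of other objects and positive integers $T(o)$ for $o\in U$. During two consecutive scans, let each $o\in U$ be stored for $T(o)$ steps, beginning when it is read in the first of them. With probability at least $1-1/n$, the number of stored objects is always $O(\ln n+\sum_{o\in U}T(o)/n)$.*

PROOF. Fix a step $\tau\le2n$. Object $o$ is stored at this step only if its position lies in
$$J_o=\{p:s<p\le n,\ \tau-T(o)<p\le\tau\}.$$
These sets are nested. Take distinct objects $o_1,\dots,o_h$, listed by increasing $|J_{o_i}|$. The probability that each lies in its own set is
$$\prod_{i=1}^h\frac{\max\{0,|J_{o_i}|-i+1\}}{n-s-i+1}\le\prod_{i=1}^h\frac{T(o_i)}{n-s}.$$
Let $\mu=\sum_{o\in U}T(o)/(n-s)$. Summing over all $h$-subsets, the probability that at least $h$ objects are stored is at most $\mu^h/h!\le(e\mu/h)^h$. For $h=\lceil\max\{e^2\mu,3\ln n\}\rceil$, this is at most $n^{-3}$. A union bound over $\tau$ completes the proof. □

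### 3.2 Size of the Total Weight

We will use two inequalities repeatedly:

$$\sum_{g\ge1}\min\{1,Z/g^2\}\le2\sqrt Z\quad(Z>0),\qquad\quad w(o)\le\frac{6\lambda}{x(o)}\quad\text{if }x(o)\ge2k.\tag{3}$$

The first follows by comparison with an integral. For the second, note that $g\ge x/2$ and $x+k\le3x/2$.

LEMMA 5. *For every dataset and radius, the following hold.*

*(a) For each integer $K\in[2,n/2]$, the average of $W$ over $k\in[K,2K)$ is at most $10\,n\sqrt{\lambda/K}$.*

*(b) For all $k$ and $s$, we have $W\le(1+6\lambda)F_s(2k)$.*

PROOF. (a) Fix $o$. As $k$ varies, each value of $g(o)$ occurs at most twice. If $x(o)\le4K$, then $w(o)\le\min\{1,6K\lambda/g(o)^2\}$. By (3), its average is at most $4\sqrt{6\lambda/K}<10\sqrt{\lambda/K}$. If $x(o)>4K$, then (3) gives $w(o)\le\min\{1,1.5\lambda/K\}\le\sqrt{1.5\lambda/K}$.

(b) By Lemma 1(b), at most $F_s(2k)$ objects have $x(o)<2k$. By (3) and Lemma 1(c), the others weigh at most $6\lambda F_s(2k)$ in total. □

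## 4. THE CARE TECHNIQUE

### 4.1 Admission and Release

During the first scan, CARE admits every object to memory as it is read, and starts its basic test at its own position. Each object read advances all running tests. When a test stops, its object is released, and is reported if the answer is "outlier". The second scan admits nothing and completes the remaining tests.

THEOREM 1. *On a randomly ordered file, CARE uses two scans and errs with probability at most $e^{-\lambda}$. Its memory is $O(W)$, both in expectation and with probability at least $1-2/n$.*

PROOF. No test exceeds $n$ steps, so two scans suffice. Lemmas 2 and 3 give the error bound.

Apply Lemma 4 with $s=0$, $U=R$, and $T(o)=\lfloor49nw(o)\rfloor$. With probability at least $1-2/n$, its conclusion holds and the order is regular. By Lemma 3, the memory is then $O(W+\ln n)=O(W)$. Otherwise it is at most $n$, which adds at most 2 to the expectation. □

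This proof does not use the triangle inequality. Setting $\lambda=\ln n$ and applying Lemma 5 and Markov's inequality, we obtain the following.

COROLLARY 1. *Two scans of a randomly ordered file find exactly the outliers with probability at least $1-1/n$, using expected memory*

*(a) $O(\eta^{-1}n\sqrt{(\log n)/K})$ for all but a fraction $\eta$ of the thresholds $k\in[K,2K)$, where $2\le K\le n/2$ and $0<\eta<1$;*

*(b) $O(\log n)\cdot\min_sF_s(2k)$ for every $k$.*

### 4.2 Adding Centroids

An extra scan lets us combine early release with the pruning rule of [16]. In scan 1, keep the first $s$ objects as centroids. Compute $x(c)$ and $y(c)$ for each centroid $c$, which also classifies it.

Let $U$ consist of the non-centroids that have no dense centroid within $r/2$. Membership in $U$ can be checked when an object is read. Scans 2 and 3 run CARE, admitting only the objects of $U$.

THEOREM 2. *On a randomly ordered file, for every $k$, $s\le n$, and $\lambda$, this algorithm uses three scans and errs with probability at most $e^{-\lambda}$. Its expected memory is at most $F_s(k)$. It is also $O(B_s+\log n)$, where*
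$$B_s=s+\sum_{o\in R}w(o)\Big(1-\frac{a(o)}n\Big)^s\ \le\ F_s(k).$$

PROOF. Pruned objects are non-outliers, so Lemmas 2 and 3 give the error bound. The centroids are a sample without replacement, so $\Pr[o\in U]\le(1-a(o)/n)^s$. The memory never exceeds $s+|U|$. Lemma 1(a) now gives the first memory bound, and also $B_s\le F_s(k)$.

The second bound is trivial for $s>n/2$. Otherwise, condition on the centroids, which determine $U$, and apply Lemma 4 with $T(o)=\lfloor49nw(o)\rfloor$. Outside an event of unconditional probability at most $2/n$, the memory is $s+O(\ln n+\sum_{o\in U}w(o))$. Take expectations. □

### 4.3 Working with a Fixed Memory

Suppose there are only $M\ge b$ memory slots. We use two cursors. The *outer* cursor reads the file once, supplying the next object whenever a slot is free. The *inner* cursor cycles through the file and advances all running tests. A new test starts wherever the inner cursor happens to be.

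THEOREM 3. *On a randomly ordered file, this algorithm errs with probability at most $e^{-\lambda}$ and performs $O(\frac nb(1+W/M))$ expected I/Os.*

PROOF. Lemma 3 covers all starting positions at once, so it applies even though they depend on the data.

Until the outer cursor is exhausted, every inner step advances $M$ tests. Afterwards at most $n$ inner steps remain. A regular order therefore needs at most $49nW/M+n$ inner steps. Any other order needs at most $n^2/M+n$, and such orders have probability at most $1/n$. Both cursors read sequentially. □

### 4.4 Exploiting Low Dimensionality

An object $c$ whose count $x(c)$ is known exactly can speed up the test of a similar object $o$. Let $A^+=N(o)\setminus N(c)$ and $A^-=N(c)\setminus N(o)$, so that
$$x(o)=x(c)+|A^+|-|A^-|.$$

The *paired test* counts the members of $A^+$ and $A^-$ in a growing window. It stops when all integer values of $|A^+|$ and $|A^-|$ consistent with (2) give the same verdict on $o$. It runs alongside the basic test, and the first answer is used. In this subsection $\lambda=\ln n$.

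LEMMA 6. *In a regular order, the paired test is correct. If $|A^+|+|A^-|\le G$, the number of steps is*
$$O\big(n\min\{1,\lambda G/g(o)^2\}+n\lambda/g(o)\big).\tag{4}$$

PROOF. The true sizes are consistent with (2), which proves correctness. Any other consistent size differs from the true one by at most $2\varepsilon_t$ in square root, and hence by at most $4\varepsilon_t\sqrt G+4\varepsilon_t^2$. All verdicts agree once $8\varepsilon_t\sqrt G+8\varepsilon_t^2<g(o)$. Solve for $t$, and recall that the basic test stops by step $n$. □

It remains to select a few useful objects $c$, which we call *pivots*.

THEOREM 4. *Fix $D\ge2$ and $\rho>0$. Let $R$ be a randomly ordered set in Euclidean $\mathbb R^D$, and let $\rho n\le K\le n/2$. There is a three-scan algorithm, using only distances, that errs with probability at most $1/n$. Its expected memory, averaged over $k\in[K,2K)$, is*
$$O\big(n^{(D-1)/(2D-1)}\log n\big).$$
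*In particular, a bound of this order holds for 99% of these thresholds.*

PROOF. We may assume that $n$ is large. Let $\sigma$ be the largest power of two with $\sigma^{2D-1}\le n$, and let $s=\sigma^D$. Then $2\sigma\le s\le n/2$ and $\sigma^3\le n$. Irregular orders contribute at most $1/n$ to the error and at most 1 to the expected memory, so we analyze the run in a regular order.

The first $\sigma$ objects are stored throughout. For each *level* $j=1,2,4,\dots,\sigma$, put two objects in the same *$j$-class* if they have the same neighbors among the first $j$ objects. Let $G_j=12n\ln n/j$. We use three facts.

- There are $O(j^D)$ $j$-classes, because $j$ quadratic polynomials in $D$ variables have $O(j^D)$ sign patterns [12, Section 6.2].
- Two objects in one $j$-class have $|A^+|+|A^-|\le G_j$. Indeed, both sets miss the first $j$ positions, so (2) bounds each by $G_j/2$.
- After $t=j^2$ steps, $|\hat x-x(o)|\le2\sqrt n\,\varepsilon_t\le G_j$.

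*Choosing pivots.* The first $s$ objects are *candidates*. Each is admitted in scan 1 and starts counting its neighbors. After $j^2$ steps, a candidate that has passed all lower levels *passes level $j$* if $|\hat x-k|\le3G_j$. It then becomes the pivot of its $j$-class, unless that class already has one.

A candidate that fails a level is correctly classified by the sign of $\hat x-k$, by the third fact. It is released unless it is a pivot. Pivots, and candidates that pass every level, count for $n$ steps and are classified exactly. All counts are complete by step $s$ of scan 2. Pivots are kept to the end.

*Cost of choosing pivots.* Passing level $j$ implies $|x(o)-k|\le4G_j$. Counts within a $j$-class differ by at most $G_j$, so a class has a pivot for at most $9G_j+1$ values of $k$. The average number of pivots is therefore
$$\sum_jO(j^DG_j/K)=O(\sigma^{D-1}\log n).$$
Likewise, on average $O(sG_\sigma/K)=O(\sigma^{D-1}\log n)$ candidates pass every level.

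Every other candidate leaves within
$$T(o)=1+\sum_j4j^2\cdot\mathbf 1\big[\,|x(o)-k|\le4G_j\,\big]$$
steps. The average of $T(o)$ over $k$ is $O(\sigma\log n)$. Lemma 4, with no positions conditioned on and $U=R$, bounds the average expected memory for these candidates by $O(\sigma\log n)$.

*Testing the other objects.* Each non-candidate $o$ is admitted in scan 2. It runs the paired test with the pivot of the highest level at which its class has one. If there is none, it runs only the basic test. All tests end in scan 3 at the latest.

Let $j=j(o)$ be the highest level at which the class of $o$ contains a candidate. If no level qualifies, set $j(o)=1/2$ and $G_{1/2}=24n\ln n$. There are three cases.

- If $j=1/2$, then $G_j\ge x(o)+k$, so Lemma 3 gives (4) with $G=G_j$.
- If $j\ge1$ and $|x(o)-k|\le G_j$, a candidate $c$ in the $j$-class of $o$ has $|x(c)-k|\le2G_j$. It passes all levels up to $j$, so the class has a pivot. Again (4) holds with $G=G_j$.
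- Otherwise $g(o)>G_j$, and Lemma 3 gives $O(\lambda n^2/g(o)^2)$ steps.

Let $T'(o)$ be the resulting bound. For each $k$, it is determined by the first $s$ positions. Each gap value occurs at most twice as $k$ varies, so (3) yields
$$\sum_k\frac{T'(o)}n=O\Big(\sqrt{\lambda G_j}+\lambda\log n+\frac{\lambda n}{G_j}\Big)=O\big(\sqrt{n/j(o)}\,\log n\big).$$
The last step uses $j\le\sigma\le\sqrt{n/\sigma}$.

We now take expectations over the uniformly random order. Condition on the first $j$ objects. A $j$-class with $h$ further members contains no candidate with probability at most $e^{-hs/(2n)}$, and $he^{-hs/(2n)}\le n/s$. Thus $O(j^Dn/s)$ non-candidates have $j(o)<j$ in expectation, and
$$\mathbb E\sum_oj(o)^{-1/2}\le\frac n{\sqrt\sigma}+\sum_jO\Big(\frac{j^Dn}s\Big)\sqrt{2/j}=O\Big(\frac n{\sqrt\sigma}\Big).$$
By Lemma 4, these tests use average expected memory $O(\sqrt{n/\sigma}\log n)$. The total is $O((\sigma^{D-1}+\sqrt{n/\sigma})\log n)$, which is the stated bound. □

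## 5. RELATED WORK

Knorr and Ng [8] introduced the problem. Bay and Schwabacher [4] observed that random order lets most neighbor searches stop early. Our setting and the centroid rule of Section 4.2 come from Tao, Xiao, and Zhou [16]. Their algorithm SNIF finished in two scans in their experiments, while their theorem concerns three.

The closest later work is DOLPHIN, by Angiulli and Fassetti [2]. It is error-free and uses two scans, and its memory is analyzed as a small fraction of the dataset. Yankov, Keogh, and Rebbapragada [19] give a related two-scan method for time series. Admitting objects and dropping them once enough neighbors appear is the idea of these papers, and Theorem 1 with $\lambda=\infty$ is essentially an analysis of it. Both methods hold all outliers after the first scan. Corollary 2 below shows that no error-free refinement of them can match Corollary 1.

Sampling has been used for approximate outlier answers with statistical guarantees [3, 18]. Amagata et al. [1] accelerate exact detection with an in-memory index. Mo et al. [13] give a streaming algorithm for approximate DBSCAN under a doubling-dimension assumption. Liu and Zhang [9] estimate aggregates such as $\sum_o1/x(o)$ in the same access model, and obtain square-root bounds for that sum. Their algorithms do not classify every object.

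Our statistical tools are borrowed. Stopping by confidence bounds, at a cost inverse in the squared gap, is standard for bandit problems [5, 10] and for sampling without replacement [17]. Square-root tail bounds go back to Okamoto [15]. The paired test is a control-variate estimate, and the classes of Section 4.4 rest on the $\varepsilon$-net argument [6]. Theorem 5 uses a change of measure in the manner of [11]. Munro and Paterson [14] found an analogous square-root bound for the median in random order. Our contribution is the resulting memory and I/O bounds for outlier mining, together with the lower bounds.

## 6. LOWER BOUNDS

We evaluate CARE against all algorithms in the model of Section 1.1. A competitor may be randomized and may remember unlimited information about past distances. Only its stored objects, including those in buffers, count as memory.

### 6.1 The Weights Are Necessary

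THEOREM 5. *Let $2\le k\le m$, $n=9m$, and $\ell=\ln(n/k)$. For any $x_1,\dots,x_m\in\{1,\dots,m\}$, there is a distribution on metric datasets of size $n$ with the following properties.*

*(a) There are $m$ objects with neighbor counts $x_1,\dots,x_m$. Their total weight $W_0$ satisfies $W_0\le W\le9W_0$.*

*(b) Suppose an algorithm errs with probability at most $e^{-\lambda}$ on every randomly ordered metric dataset of size $n$. On this distribution, it needs expected memory $\Omega(W_0/(p\ell))$ if it uses $p$ scans. With memory $M$, it needs $\Omega(\frac nb(1+W_0/(M\ell)))$ expected I/Os, even with random access and disk writes.*

PROOF. Take objects $o_1,\dots,o_m$ and a set $C$ of $8m$ mutual neighbors. Independently for each $i$, make $o_i$ a neighbor of a uniformly random subset of $x_i-1$ objects of $C$. Distinct neighbors are at distance $r$, and all other pairs are at distance $2r$. This is a metric.

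(a) Objects in $C$ have at least $8m\ge2k$ neighbors. By (3), they weigh at most $\min\{8m,k+\ln n,6\lambda\}$ in total. Each $o_i$ has count and gap at most $m$, so $W_0\ge\min\{m,k+\ln n,\lambda\}$.

(b) Fix $i$, and write $x,g,w$ for the count, gap, and weight of $o_i$. A *probe* evaluates the distance from $o_i$ to a new member of $C$. It is a *hit* if that distance is $r$. Put
$$H=8m+1,\qquad \beta=10^{-6},\qquad t=\lfloor \beta wH/\ell\rfloor,\qquad\theta=t/H.$$
We claim that the algorithm makes more than $t$ probes with probability at least $1/2$. Suppose not.

*Two experiments.* In a second experiment, give $o_i$ the count $x'=k$ if $x<k$, and $x'=k-1$ otherwise. This reverses its status. In both experiments, stop the algorithm before probe $t+1$. If it finishes earlier, add probes until there are exactly $t$.

Condition on the storage order, the algorithm's coins, and the subsets of all the other objects. When $o_i$ has count $v$, a given string of $t$ answers with $j$ hits has probability
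$$L_v=\frac{(v-1)_j\,(H-v)_{t-j}}{(H-1)_t},$$
where $(u)_j$ is the falling factorial. This holds however the probes are chosen. For $j<v<m$, direct calculation gives

$$\frac{L_{v+1}}{L_v}-1=\frac{H(j-\theta v)}{(v-j)(H-v)},\qquad\frac{L_v}{L_{v+1}}-1=\frac{H(\theta v-j)}{v(H-v-t+j)}.\tag{5}$$

Both $H-v$ and $H-v-t+j$ are at least $H/2$.

*Typical strings.* Call a string *typical* if
$$j<x,\qquad j\le(k-1)/2,\qquad|j-\theta x|\le6\sqrt{\theta x}.$$
In the original experiment, $j<x$ always holds. The mean of $j$ lies in $[\theta x-\theta,\theta x]$, and its variance is at most its mean. Hence $\mathbb E(j-\theta x)^2\le2\theta x$, and the third condition fails with probability at most $1/18$.

Since $\ell>2$, we have $\ln n=\ell+\ln k\le\ell k$. Thus $w\le2\ell k/x$ and $\theta x\le2\beta k$. By Markov's inequality, the second condition fails with probability at most $8\beta$. So the string is typical with probability at least $7/8$.

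*The likelihood ratio.* Fix a typical string, and let $z=\theta g^2/(x+k)$. If $x<k$, then (5) and $\ln u\le u-1$ give
$$\ln\frac{L_x}{L_{x'}}\le\sum_{v=x}^{k-1}2\max\{0,\theta-j/v\}\le\frac{2g(\theta g+6\sqrt{\theta x})}k\le4(z+6\sqrt z).$$
If $x\ge k$, then $v-j\ge v/2$ for all $v\ge k-1$, so
$$\ln\frac{L_x}{L_{x'}}\le4(\theta g+6\sqrt{\theta x})\sum_{v=k-1}^{x-1}\frac1v.$$
The last sum is at most $3g\ell/(x+k)$. For $x\le2k$, it is at most $g/(k-1)\le6g/(x+k)$. For $x>2k$, it is at most $1+\ln(m/(k-1))\le\ell$, and $3g\ge x+k$.

In all cases, therefore,
$$\ln(L_x/L_{x'})\le12\ell(z+6\sqrt z).$$
For finite $\lambda$, we have $z\le \beta\lambda/\ell$ and $\lambda/\ell\ge1$. The bound is then at most $12(\beta+6\sqrt \beta)\lambda\le\lambda/4$.

*The contradiction.* Consider the event that the algorithm finishes within $t$ probes, the string is typical, and the verdict on $o_i$ is the correct one for count $x$. In the original experiment, its probability is at least $1/2-1/8-e^{-\lambda}\ge1/4$, because $e^\lambda\ge n\ge18$.

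In the second experiment this event is an error. For finite $\lambda$, its probability is at least $e^{-\lambda/4}/4>e^{-\lambda}$. For $\lambda=\infty$, its probability is positive. Either conclusion contradicts the error guarantee, which proves the claim.

Object $o_i$ thus needs at least $(t+1)/2=\Omega(nw/\ell)$ probes in expectation. Summing over $i$, the algorithm brings $\Omega(nW_0/\ell)$ distinct pairs together in memory. With peak memory $M$, one step creates at most $M$ new pairs, and one page read creates at most $bM$. Finally, each $o_i$ is read with probability at least $1/2$, which costs $\Omega(n/b)$ I/Os in total. □

COROLLARY 2. *Fix $\rho>0$, and let $n=9m$ and $\rho n\le k\le m$. Any algorithm with $O(1)$ scans and error at most $1/n$ needs expected memory $\Omega(\sqrt{n\log n})$ on some dataset. Any error-free algorithm with $O(1)$ scans needs $\Omega(n)$ on a dataset where CARE, with error at most $1/n$, needs $O(\sqrt{n\log n})$.*

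PROOF. Take $x_i=i$, and note that $\ell=O(1)$. For $\lambda=\ln n$, every outlier with gap at most $\sqrt{\lambda k}$ has weight 1, while (3) gives $W_0\le4\sqrt{2m\lambda}$. Hence $W_0=\Theta(\sqrt{n\log n})$. For $\lambda=\infty$, all $k-1$ outliers have weight 1. □

Taking every $x_i=k$ instead gives $W_0=m$. So the exceptional thresholds in Corollary 1(a) cannot be eliminated.

### 6.2 The Scans Are Necessary

THEOREM 6. *Consider algorithms that err with probability at most $1/100$ on every randomly ordered metric dataset.*

*(a) For even $n$ and $2\le k\le n/3$, one scan needs expected memory at least $n/10$ on some dataset with $W=O(\log n)$, where $\lambda=\ln n$.*

*(b) For $n=k^2$ with $k$ divisible by 3, two scans need expected memory at least $n/300$ on some dataset with $\min_sF_s(k)=O(\sqrt n\log n)$.*

PROOF. In each part, let $M$ be the largest expected memory over the datasets constructed.

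(a) Take $n-1$ mutual neighbors, and an object $o$ adjacent to $k-2$ of them. Use distances $r$ and $2r$ as before. Form a second dataset by linking $o$ to a random non-neighbor $f$, which makes $o$ a non-outlier. Both have $W\le1+6\ln n$ by (3).

Run the algorithm on both with the same order and coins. With probability at least $1/4$, $f$ is in the first half of the file and $o$ is in the second. Then $d(o,f)$ can be evaluated only if $f$ is stored at the midpoint. On the first dataset, $f$ is stored there with probability at most $M/(n-k+1)\le2M/n$.

If $d(o,f)$ is not evaluated, the runs coincide and one of them errs. Hence $2/100\ge1/4-2M/n$, and $M\ge n/10$.

(b) Let $R_0$ consist of $k$ clusters of $k$ objects, with distance $r/2$ within clusters and $3r/2$ between them. Choose uniformly an object $u$, another object $o$ in its cluster, and an object $f$ outside that cluster.

Obtain $R_1$ by moving $u$ to distance $3r/2$ from everything. Obtain $R_2$ from $R_1$ by setting $d(o,f)=r$. These are metrics, since any two-edge path between different clusters has length at least $3r/2$. The object $o$ is an outlier in $R_1$ but not in $R_2$.

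Let $s=\lceil2k\ln k\rceil$. In all three datasets, the second term of (1) is at most $1+ne^{-s(k-1)/n}\le1+k$, and the third is at most $s$. Thus $F_s(k)=O(\sqrt n\log n)$.

Use the same order and coins for all three runs. Let $E$ be the event that $f$, $o$, and $u$ lie in the first, second, and last third of the file, respectively. Then $\Pr[E]\ge1/27$. In the run on $R_1$, define three memory contents:

- $S_1$, after one third of scan 1;
- $S_2$, after two thirds of scan 1;
- $S_3$, after one third of scan 2.

Two objects can meet only if one is stored when the other is read. On $E$, evaluating $d(o,f)$ therefore requires $f\in S_1\cup S_3$ or $o\in S_2$.

Given $u$, the run on $R_1$ is independent of $f$. Hence $\Pr[f\in S_1\cup S_3]\le2M/(n-k)\le4M/n$.

On $E$, the object $u$ is still unread when $S_2$ is taken, so $S_2$ equals the corresponding set in the run on $R_0$. That run is independent of $o$, which is uniform over all objects. Hence $\Pr[E\text{ and }o\in S_2]\le M/n$.

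With probability at least $1/27-5M/n$, the runs on $R_1$ and $R_2$ therefore coincide, and one of them errs. So $2/100\ge1/27-5M/n$, which gives $M\ge n/300$. □

## 7. CONCLUSIONS AND FUTURE WORK

For randomly ordered data, the total weight $W$ bounds the memory needed to mine outliers in two scans. With error probability $1/n$ and most thresholds $k=\Theta(n)$, it is $O(\sqrt{n\log n})$. In the worst case, no constant number of scans does better using distances alone. A third scan ensures that the bound of [16] is never exceeded, and two scans cannot give that guarantee.

Our results are asymptotic. We have neither tuned the constants nor run experiments, so the data size at which CARE becomes preferable remains to be measured. Two theoretical questions also remain: whether the factor $\log(n/k)$ between our upper and lower bounds can be closed, and whether the Euclidean exponent in Theorem 4 is optimal.
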